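\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\title{Analytic permutation testing by sorting uniform random variables\\
with application to Local and Global Spatial Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Permutation tests for spatial association are expensive to simulate. The main theorem of Kashlak and Yuan replaces simulation with two bounds on the p-value of the local gamma index: a sub-Gaussian bound and an incomplete beta refinement. We give a short proof of the sub-Gaussian bound. If the permutation is generated by sorting independent uniform variables, then the centred index is a conditional expectation of a weighted sum of those variables, and Jensen's inequality removes the dependence. No Khintchine inequality, martingale or exchangeable pair is needed, and the exponent improves by a factor of order $n$ on a graph with $n$ vertices and bounded degrees. The theorem as printed is false, so what we prove is a corrected version. The sub-Gaussian bound holds unchanged whenever its value is below $e^{-1/2}\approx0.61$, and this threshold is best possible. The beta bound can fail by an exponentially large factor, and we prove it with an explicit additive error. The global gamma index is treated in the same way.
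\end{abstract}

\tableofcontents

\section{Introduction}

Consider a riding with three neighbours on a map of 34 ridings. Suppose that the other 33 all vote alike, apart from one outlier, which happens to be a neighbour. Random relabelling reproduces this coincidence with probability $1/11$. The formula recommended by \cite{KY} reports a p-value below $0.014$. Which part of their theorem can be relied upon, and how little is needed to prove it?

The theorem concerns the local gamma index \citep{MANTEL,ANSELIN}, which includes the usual local indicators of spatial association (LISA) and sums to the global ones (GISA). After centring, the permuted index is $S=\sum_{j\in A}x_j$. Here $x_1,\ldots,x_N$ are fixed numbers with mean zero and variance $s^2$, and $A$ is a uniformly random set of $m$ indices. The only difficulty in bounding the tails of $S$ is that the events $\{j\in A\}$ are dependent.

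Several ways of handling this dependence are known. \cite{KY} appeal to a two sample bound of \cite{KMS}, which rests on the restricted Khintchine inequality of \cite{SPEKTOR}. For $m=N/2$, a random matching reduces the problem to the classical Khintchine inequality; see, for instance, \citet[Lemma~14]{KAMATH}. For general $m$, the two shortest arguments we know give $\Prob(S\ge t)\le\exp\{-t^2/(Ns^2)\}$. One is the method of \citet[Theorem~1.5]{CHATTERJEE}, which builds an exchangeable pair and then derives and integrates a differential inequality. The other computes the increments of a Doob martingale, applies Hoeffding's lemma to each, and sums their squared ranges by a telescoping identity \citep[Lemma~2.8]{BENCEMUK}. With more work, \cite{BARBER} and \cite{LEEKIM} multiply this exponent by $2-o(1)$.

Our argument replaces these steps by one identity. Take $U_1,\ldots,U_N$ independent and uniform on $[-1,1]$, and let $A$ index the $m$ largest. Then, whatever the value of $m$,
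\begin{equation}
\label{eqn:key}
  S=\frac{N+1}{N}\,\E\Big[\sum_{j=1}^N x_jU_j\,\Big|\,A\Big].
\end{equation}
The reason is that the average of the top $m$ ranks always exceeds the average of the other ranks by $N/2$. By Jensen's inequality, convex moments of $S$ are now bounded by those of an independent sum. This multiplies the exponent above by $3/2-o(1)$, which is short of the best known constant but more than the theorem requires.

The ingredients are classical. Sampling by sorting uniform variables is the coupling of \cite{HAJEK}, and conditional expectations given ranks are the standard scores of rank tests \citep{HAJEKSIDAK}. The use of Jensen's inequality to compare sampling without replacement with an independent sum goes back to \citet[Theorem~4]{HOEFFDING}, whose comparison is with sampling with replacement. We have not seen Equation~\ref{eqn:key} used for the present purpose.

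We do not prove the printed theorem in its entirety, because it is false. Section~\ref{sec:methods} recalls what was claimed, Section~\ref{sec:theory} states what we prove, and Section~\ref{sec:data} shows by example that the corrections cannot be dropped. The proofs are in the appendices.

\section{Permutation tests for the gamma index}
\label{sec:methods}

\subsection{The local index}

Let a graph have $n\ge3$ vertices with measurements $y_1,\ldots,y_n$. These are held fixed, so all probabilities are conditional on the data. Let $W$ be a binary weight matrix with zero diagonal, and let $\lambda_{i,j}=\lambda(y_i,y_j)$ for a function $\lambda:\mathbb{R}^2\to\mathbb{R}$. The local gamma index at vertex $i$ and its permuted version are
$$
  \gamma_i=\sum_{j}w_{i,j}\lambda_{i,j}
  \quad\text{and}\quad
  \gamma_i(\pi)=\sum_{j}w_{i,j}\lambda_{i,\pi(j)},
$$
where $\pi$ is uniform among the permutations that fix $i$. Write
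$$
  N=n-1,\quad m=\sum_jw_{i,j},\quad k=N-m,\quad
  \bar\lambda=\frac1N\sum_{j\ne i}\lambda_{i,j},\quad
  x_j=\lambda_{i,j}-\bar\lambda,\quad
  s^2=\frac1N\sum_{j\ne i}x_j^2,
$$
and relabel the vertices other than $i$ as $1,\ldots,N$. Then $\sum_jx_j=0$ and
$$
  S:=\gamma_i(\pi)-m\bar\lambda=\sum_{j\in A}x_j,
$$
where $A$ is a uniformly random $m$-subset of $\{1,\ldots,N\}$. We assume $m,k\ge1$ and $s>0$, since otherwise $S=0$. Expanding the square and using $\sum_{j\ne l}x_jx_l=-Ns^2$ gives
\begin{equation}
\label{eqn:var}
  \E S^2=\Big(\frac mN-\frac{m(m-1)}{N(N-1)}\Big)Ns^2=\frac{mk\,s^2}{N-1}.
\end{equation}

The two bounds in the Local Gamma Index theorem of \cite{KY} are
$$
  B(t)=\exp\Big(-\frac{mt^2}{2s^2k^2}\Big)
  \quad\text{and}\quad
  H(t)=\frac{\sqrt a\,\Gamma(a)}{\Gamma(a+\frac12)}\,I\Big[B(t);a,\frac12\Big],
  \qquad a=\frac{Nk}{m^2},
$$
with $I$ the regularized incomplete beta function. The theorem claims that, at a vertex of low degree, each is an upper bound for $\Prob(|S|\ge t)$ at $t=\gamma_i$. This probability equals one for negative $t$, so we work with an arbitrary $t\ge0$. The two-sided p-value is obtained at $t=|\gamma_i-m\bar\lambda|$.

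\subsection{The global index}

We add a subscript $i$ to the above notation when several vertices are involved. The global index is $\gamma=\sum_i\gamma_i$. Following \cite{KY}, we permute each row independently, so the centred permuted index is a sum of independent terms, $T=\sum_iS_i$. Put $\upsilon^2=\sum_im_ik_is_i^2/N$, assumed positive. Their global theorem claims that $\Prob(|T|\ge\gamma)\le G(\gamma)+O(2^{-2n})$, where
$$
  G(t)=\frac{1}{\sqrt\pi}\int_{t^2/(4\upsilon^2)}^\infty u^{-1/2}e^{-u}\,du
  =\Prob\big(\sqrt2\,\upsilon|Z|\ge t\big).
$$
Here and below, $Z$ is a standard normal variable.

\section{Theory}
\label{sec:theory}

\subsection{Tail bounds for the Local Gamma Index}

The low degree hypothesis used in the proof of \cite{KY} is the following.

\begin{condition}[Low degree]
\label{cond:low}
The vertex has no more neighbours than non-neighbours, that is, $m\le k$.
\end{condition}

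\begin{theorem}[Local Gamma Index]
\label{thm:local}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] For every degree $m$ and either choice of sign,
$$
  \Prob(\pm S\ge t)\le\exp\Big(-\frac{3Nt^2}{2n^2s^2}\Big).
$$
\item[(b)] Under Condition~\ref{cond:low},
\begin{equation}
\label{eqn:main}
  \Prob(|S|\ge t)\le B(t)\qquad\text{whenever }B(t)<e^{-1/2}.
\end{equation}
Moreover, $\Prob(\pm S\ge t)\le B(t)$ and $\Prob(|S|\ge t)\le\sqrt e\,B(t)$ with no restriction on $B(t)$.
\item[(c)] With $\sigma^2=mks^2/N$ and $\delta=\max_j|x_j|/\sigma$,
$$
  \Prob(|S|\ge t)\le H(t)+4\delta^{1/3}.
$$
\end{enumerate}
\end{theorem}

Thus every p-value below $0.6$ reported by the original sub-Gaussian formula is a valid upper bound. By Example~\ref{ex:centre}, neither $e^{-1/2}$ nor $\sqrt e$ can be improved uniformly in $n$. By Examples~\ref{ex:outlier} and~\ref{ex:signs}, the error term in (c) can be replaced neither by a constant factor nor by a vanishing function of $n$ alone.

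Both corrections can be traced to the results quoted in the original proof. As stated in \cite{KMS}, Theorem~2.1 bounds only one tail, and Proposition~2.5 relies on an asymptotic argument.

\begin{remark}[High degree]
\label{rmk:high}
Since $-S$ is the sum over the complement of $A$, Theorem~\ref{thm:local} holds for $m>k$ with $m$ and $k$ interchanged. This is also how \cite{KY} treat that case. Their displayed hypothesis $m\le n/2$ admits one degree beyond Condition~\ref{cond:low}, namely $m=k+1$. At that degree, Equation~\ref{eqn:main} without the interchange fails for $n=4$ (Example~\ref{ex:half}) and holds for $n\ge52$ (Appendix~\ref{app:lisa}).
\end{remark}

\subsection{Consequences for testing LISA}

Let $\bar y$ and $\hat\sigma^2>0$ be the mean and variance of the measurements. Local Moran's statistic is the gamma index with $\lambda_{i,j}=(y_i-\bar y)(y_j-\bar y)/\hat\sigma^2$. Local Geary's statistic is the one with $\lambda_{i,j}=(y_i-y_j)^2/\hat\sigma^2$. Adding the two tails in Theorem~\ref{thm:local}(a) gives the following.

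\begin{corollary}[Moran's and Geary's Statistics]
For either statistic, at a vertex of any degree, the two-sided permutation p-value is at most
$$
  2\exp\Big(-\frac{3N(\gamma_i-m\bar\lambda)^2}{2n^2s^2}\Big).
$$
\end{corollary}

This exponent is $3Nk^2/(mn^2)$ times the exponent of $B$. On a sparse graph that factor is about $3n/m$.

\subsection{Consequences for testing GISA}

\begin{theorem}[Global Gamma Index]
\label{thm:global}
For all $t\ge0$,
$$
  \Prob(|T|\ge t)\le2\exp\Big(-\frac{3Nt^2}{2n^2\sum_is_i^2}\Big)
  \quad\text{and}\quad
  \Prob(|T|\ge t)\le G(t)+\frac{2}{\upsilon^3}\sum_i\E|S_i|^3.
$$
\end{theorem}

In \cite{KY}, estimates for hypergeometric functions lead to the sub-Gaussian exponent $t^2/(2^{n+2}\varpi^2)$, where $\varpi^2=\sum_ik_i^2s_i^2/m_i$. If $1\le m_i\le k_i$ for all $i$, then $\varpi^2\ge\frac N2\sum_is_i^2$, so our exponent is at least $t^2/(3\varpi^2)$. The error in the second bound cannot be replaced by $O(2^{-2n})$; see Example~\ref{ex:global}.

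\section{Analysis of constructed data}
\label{sec:data}

\subsection{Local Statistics}

Any $x_1,\ldots,x_N$ with zero sum can be realised by taking $\lambda(u,v)=uv$, the measurement $1$ at the vertex under test, and the measurements $x_j$ elsewhere. Then $\bar\lambda=0$, so these examples apply whether or not the threshold $\gamma_i$ is meant to be centred.

\begin{example}[Failure of $B$ near the centre]
\label{ex:centre}
Let $m\le k$ and $x_j=1/N-\one[j=1]$, where vertex $1$ is not a neighbour. Then $\gamma_i=m/N$ and $S\in\{m/N,-k/N\}$. Hence
$$
  \Prob(|S|\ge\gamma_i)=1>B(\gamma_i)
$$
for every $n$. For $n=3$ we have $m=k=1$ and $s=\gamma_i=1/2$, so that $B(\gamma_i)=e^{-1/2}$. Both constants in Theorem~\ref{thm:local}(b) are therefore sharp.
\end{example}

\begin{example}[Failure of $H$ in the tail]
\label{ex:outlier}
Let $m\le k$ and $x_j=\one[j=1]-1/N$, where vertex $1$ is a neighbour. Then $\gamma_i=k/N$ and $s^2=(N-1)/N^2$. The exponent $z=-\log B(\gamma_i)$ equals $m/(2N-2)\le1/2$, so $1-e^{-z}\ge z/2$ and $az\ge k/(2m)\ge1/2$. The upper bound in Equation~\ref{eqn:sandwich} of Appendix~\ref{app:gauss} gives
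$$
  H(\gamma_i)\le2e^{-k/(2m)},
  \qquad\text{whereas}\qquad
  \Prob(|S|\ge\gamma_i)\ge\Prob(1\in A)=\frac mN.
$$
For fixed $m$, the claimed bound is too small by a factor exponential in $n$. The introduction describes the case $n=34$, $m=3$.
\end{example}

\begin{example}[Failure of $H$ in the limit]
\label{ex:signs}
Let $m=1$ and let $N$ be even. Let half of the $x_j$, including that of the neighbour, equal $1$, and let the rest equal $-1$. Then $\gamma_i=1$ and $\Prob(|S|\ge1)=1$. Here $z\to0$ and $az\to1/2$ as $n\to\infty$, so Equation~\ref{eqn:sandwich} gives $\limsup H(1)\le\sqrt{2/(\pi e)}<1/2$.
\end{example}

\begin{example}[Degree $n/2$]
\label{ex:half}
Let $n=4$ and $x=(1,1,-2)$, with the first two vertices as the neighbours. Then $\gamma_i=2$ and $\Prob(|S|\ge2)=1/3$, while $B(2)=e^{-2}$.
\end{example}

\subsection{Global Statistics}

\begin{example}[Failure of $G$]
\label{ex:global}
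Take a cycle with $n\ge6$, the data $y=(1,1,0,-1,-1,0,\ldots,0)$, and Moran's proximity $\lambda_{i,j}=y_iy_j$. Only four rows are nonzero. Off the diagonal, each has one entry $1$ and two entries $-1$. Thus $\gamma=4$, $\sum_im_i\bar\lambda_i=-8/N$ and $\upsilon^2\le24/N$, which gives $G(\gamma)\le\exp\{-\gamma^2/(4\upsilon^2)\}\le e^{-N/6}$. Each of the four permuted local indices equals $1$ with probability $(N-3)/\binom N2$, independently. Hence $\Prob(|T|\ge\gamma)\ge(16-o(1))N^{-4}$, which is not exponentially small.
\end{example}

\section{Discussion and Extensions}

\cite{KY} raise the case of non-binary weights. Because Equation~\ref{eqn:key} has the same constant for every degree, this case needs no new inequality. For $w_{i,j}\in[0,1]$ with $w_{i,i}=0$, the centred index is $S=\int_0^1S^{(u)}du$, where $S^{(u)}$ has the binary weights $\one[w_{i,j}>u]$. By convexity, $\E e^{\theta S}\le\int_0^1\E e^{\theta S^{(u)}}du$. So Equation~\ref{eqn:mgf} below, and with it Theorem~\ref{thm:local}(a), hold unchanged. Such weights are also covered by \cite{BARBER}.

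The beta formula should be regarded as a normal approximation to the permutation distribution. It may be accurate on well-behaved data, as in the simulations of \cite{KY}, but it carries no general guarantee at bounded degree. Accordingly, $\delta\ge m^{-1/2}$, so Theorem~\ref{thm:local}(c) is informative only for large neighbourhoods.

\appendix

\section{Proofs}

\subsection{LISA Proofs}
\label{app:lisa}

Let $U_1,\ldots,U_N$ be independent and uniform on $[-1,1]$. The indices of the $m$ largest form a uniformly random $m$-subset, which we take to be $A$.

\begin{lemma}
\label{lem:sort}
$S=\frac nN\,\E\big[\sum_jx_jU_j\,\big|\,A\big]$.
\end{lemma}

\begin{proof}
The sorted values are independent of the ranks, and the $r$th smallest has mean $2r/n-1$. Given $A$, the rank of $U_j$ is uniform on $\{k+1,\ldots,N\}$ if $j\in A$, and on $\{1,\ldots,k\}$ otherwise. Hence $\E[U_j\,|\,A]=(N\one[j\in A]-m)/n$. Multiply by $x_j$ and sum, using $\sum_jx_j=0$.
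\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Since $(2r+1)!\ge6^rr!$, we have $\E e^{uU_j}=\sinh(u)/u\le e^{u^2/6}$. By Lemma~\ref{lem:sort} and Jensen's inequality, for every real $\theta$,
\begin{equation}
\label{eqn:mgf}
  \E e^{\theta S}\le\prod_{j=1}^N\E e^{\theta nx_jU_j/N}
  \le\exp\Big(\frac{\theta^2n^2s^2}{6N}\Big).
\end{equation}
Apply Markov's inequality with $\theta=\pm3Nt/(n^2s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b) for $m<k$]
Write $B(t)=e^{-z}$ and $p=\Prob(|S|\ge t)$. Part (a), and Chebyshev's inequality with Equation~\ref{eqn:var}, read
\begin{equation}
\label{eqn:two}
  \Prob(\pm S\ge t)\le e^{-\alpha z}
  \quad\text{and}\quad
  p\le\frac\beta z,
  \qquad\text{where}\quad
  \alpha=\frac{3Nk^2}{mn^2},\quad\beta=\frac{m^2}{2k(N-1)}.
\end{equation}
As $m<k$, we have $k\ge n/2$ and $N-1\ge2m$, so $\alpha>3/2$ and $\beta<1/4$. The one-sided claim follows. For $z\ge2$ we get $p\le2e^{-\alpha z}\le e^{-z}$. For $1/2\le z\le2$, convexity gives $e^z/z\le e^2/2<4$, so again $p\le e^{-z}$. For $z\le1/2$ we have $p\le1\le\sqrt e\,B(t)$.
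\end{proof}

This argument needs only $\alpha\ge1.35$ and $\beta\le2e^{-2}$. It therefore also covers $m=k+1$ with $n\ge52$, as claimed in Remark~\ref{rmk:high}, because then $\alpha=\frac32(1-\frac1n)(1-\frac2n)^2>1.36$ and $\beta=m^2/(4k^2)\le0.2704$. It covers $m=k\ge10$ as well. To include the smaller graphs with $m=k$, we also use the fourth moment.

\begin{proof}[Proof of Theorem~\ref{thm:local}(b) for $m=k$]
Complementing $A$ shows that $S$ is symmetric. Each one-sided tail at $t>0$ is then at most $1/2<e^{-1/2}$, so all the claims follow from Equation~\ref{eqn:main}. Scale so that $\sum_jx_j^2=1$, which makes $z=t^2$, and suppose that $z>1/2$ and $p>0$. The Cauchy--Schwarz inequality applied to $S=\sum_jx_j(\one[j\in A]-\frac12)$ gives $S^2\le N/4$. So $N$ is an even number with $N\ge4z>2$.

If $N=4$, then $z\le1$ and $p\le1/(3z)<2/3$. The six possible sets $A$ form three complementary pairs, so $p$ is a multiple of $1/3$. Hence $p\le1/3<e^{-z}$.

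Let $N\ge6$. As $\E U_j^2=1/3$ and $\E U_j^4=1/5$, Lemma~\ref{lem:sort} and Jensen's inequality give
\begin{equation}
\label{eqn:four}
  z^2p\le\E S^4\le\Big(\frac nN\Big)^4\Big(\frac15\sum_jx_j^4+\frac13\sum_{j\ne l}x_j^2x_l^2\Big)
  \le\frac13\Big(\frac nN\Big)^4.
\end{equation}
In Equation~\ref{eqn:two} we now have $\alpha=3N^2/(2n^2)$ and $\beta=N/(4N-4)$. All three bounds improve as $N$ grows, so $N\ge4z$ yields $p\le b(z)$ for the following $b$.
\begin{center}
\begin{tabular}{lcclc}
\hline
Range of $z$ & $N$ at least & Equation & $b(z)$ & $e^zb(z)$ at the endpoints, rounded up\\
\hline
$(0.5,1.78]$ & 6 & \ref{eqn:two} & $0.3/z$ & $0.9893,\ 0.9995$\\
$(1.78,2]$ & 8 & \ref{eqn:four} & $0.534/z^2$ & $0.9995,\ 0.9865$\\
$(2,2.5]$ & 10 & \ref{eqn:four} & $0.489/z^2$ & $0.9034,\ 0.9532$\\
$(2.5,\infty)$ & 12 & \ref{eqn:two} & $2e^{-1.278z}$ & $0.9982,\ 0$\\
\hline
\end{tabular}
\end{center}
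On each range $e^zb(z)$ is convex, and hence below one throughout.
\end{proof}

Part (c) is proved in Appendix~\ref{app:gauss}.

\subsection{GISA Proofs}

The two normal approximations in this article use the classical Berry--Esseen theorem. It states that independent centred variables $X_j$ with total variance $v^2>0$ satisfy
\begin{equation}
\label{eqn:BE}
  \sup_u\Big|\Prob\Big(\sum_jX_j\le u\Big)-\Prob(vZ\le u)\Big|\le\frac{1}{v^3}\sum_j\E|X_j|^3.
\end{equation}
See \cite{SHEVTSOVA}, where the right side carries the smaller constant $0.56$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Multiplying Equation~\ref{eqn:mgf} over the independent rows gives $\E e^{\theta T}\le\exp\{\theta^2n^2\sum_is_i^2/(6N)\}$. Markov's inequality for each tail yields the first bound. By Equation~\ref{eqn:var}, the variance of $T$ is $N\upsilon^2/(N-1)$, which lies between $\upsilon^2$ and $2\upsilon^2$. Equation~\ref{eqn:BE} for each tail yields the second bound.
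\end{proof}

\section{The Beta Bound as a Gaussian Approximation}
\label{app:gauss}

Write $B(t)=e^{-z}$, so that $az=t^2/(2\sigma^2)$. Substituting $e^{-u}$ for the variable in the beta integral gives
$$
  H(t)=\sqrt{\frac a\pi}\int_z^\infty\frac{e^{-au}}{\sqrt{1-e^{-u}}}\,du.
$$
On this range $1-e^{-z}\le1-e^{-u}\le u$. Therefore
\begin{equation}
\label{eqn:sandwich}
  \Prob(\sigma|Z|\ge t)\le H(t)\le\frac{e^{-az}}{\sqrt{\pi a(1-e^{-z})}}.
\end{equation}
It remains to compare $S$ with $\sigma Z$. We use the argument of \cite{HAJEK}, which runs on the same uniform variables as Lemma~\ref{lem:sort}. A better rate is available from \cite{HOGLUND}.

\begin{proof}[Proof of Theorem~\ref{thm:local}(c)]
We may assume $\delta\le1$. Let $A'=\{j:U_j>1-2m/N\}$ and
$$
  Y=\sum_{j\in A'}x_j=\sum_jx_j\Big(\one[j\in A']-\frac mN\Big).
$$
The terms of the last sum are independent, centred and bounded by $\delta\sigma$, and their total variance is $\sigma^2$. So the right side of Equation~\ref{eqn:BE} is at most $\delta$.

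The sets $A$ and $A'$ are nested, and $|A'|$ depends only on the sorted values. Given $|A'|$, their difference is therefore a uniformly random set of size $d=\big||A'|-m\big|$. The binomial variable $|A'|$ has mean $m$ and variance $mk/N$. By Equation~\ref{eqn:var} and the bound $s\le\max_j|x_j|$,
$$
  \E(S-Y)^2\le s^2\,\E d\le s^2\sqrt{mk/N}=s\sigma\le\delta\sigma^2.
$$
The density of $|Z|$ is below one, so for every $\varepsilon>0$,
$$
  \Prob(|S|\ge t)\le\Prob(|Y|\ge t-\varepsilon\sigma)+\frac{\delta}{\varepsilon^2}
  \le\Prob(\sigma|Z|\ge t)+\varepsilon+2\delta+\frac{\delta}{\varepsilon^2}.
$$
Take $\varepsilon=\delta^{1/3}$ and apply the lower bound in Equation~\ref{eqn:sandwich}.
\end{proof}

\end{document}
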